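\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of Contraction for Filippov Solutions\\ of Multi-Modal Piecewise Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Borchhardt and Stursberg gave matrix measure conditions, in a weighted Euclidean norm, for the contraction of piecewise smooth (PWS) systems with several non-intersecting or two intersecting switching manifolds. This note treats both cases by one differential inequality for the distance between Filippov solutions, without regularization or singular perturbation analysis. If the conditions hold with rate $c$ on a forward invariant set in which the switching manifolds are regular, then the distance at time $t$ is at most $e^{-ct}$ times the length of any path joining the initial states within the set. This gives the original estimate, with the same rate, whenever the set is $K$-reachable, for instance convex. The original statements omit this standard hypothesis, and two examples show that they fail for arbitrary invariant sets. For intersecting manifolds, neither a planar state space nor crossing at the intersection is required.
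\end{abstract}

\section{Introduction}

In a contracting system, the distance between any two trajectories decays exponentially. For a smooth vector field, this follows from a negative bound on the matrix measure of the Jacobian: a path between the two initial states is carried along by the flow, and its length shrinks, see \citet{LS98}. If the bound is known only on a forward invariant set, the path has to lie in that set. This is the purpose of the $K$-reachable sets of \citet{RBS10}.

The path argument was extended to continuous piecewise smooth (PWS) vector fields by \citet{BLR14}, and to hybrid systems with transversal guards by \citet{BC18}, who state their result for a path-length distance. A second line of work differentiates the squared distance between two solutions. It includes the one-sided Lipschitz condition of \citet[\S10]{F88} and the convergence criteria for piecewise affine systems of \citet{PPWN07}. For bimodal piecewise affine systems, \citet{TC14} characterize the one-sided Lipschitz condition by the form of the jump, which must be normal to the switching plane. Nonlinear bimodal systems with sliding motion were treated by \citet{FHB16} through regularization.

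Building on the last paper, \citet{LBS25} obtained contraction conditions for non-intersecting switching manifolds in $\R^n$ (their Theorem~3) and for two intersecting ones in $\R^2$ (their Theorem~5). In each case, they construct a continuous regularization, identify its slow dynamics with the sliding dynamics, and argue that its solutions converge uniformly in time. They then bound its Jacobian on $2N-1$ regions (for $N$ modes) or nine regions, apply the theorem of \citet{BLR14}, and pass to the limit.

The proof given here works with the Filippov solutions themselves and does not distinguish crossing from sliding. It combines the two classical arguments above with one observation. The velocity of a solution is a convex combination of the modes, and when two solutions are compared, the error due to switching is proportional to the difference of their weights. Since $L^1$ is separable, all but countably many solutions starting on a path have neighbors with almost the same weights. Switching therefore does not affect the rate.

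One correction to the statements is unavoidable. \citet{LBS25} allow an arbitrary forward invariant set, and in this generality their Theorems~3 and~5 are false. What is proved here for every such set is an estimate by path length. It implies their estimate on $K$-reachable sets, which is the setting of the results of \citet{BLR14} and \citet{FHB16} on which they rely. As in the original, the conditions are imposed only on the invariant set, which need not be convex, open or closed, and the manifolds may be curved.

Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:parallel} contains the main argument and the result for non-intersecting manifolds, and Sec.~\ref{sec:intersect} applies the same argument to intersecting ones. Sec.~\ref{sec:examples} gives the two counterexamples, and Sec.~\ref{sec:conclusion} concludes.

\section{Contracting PWS Systems and Filippov Solutions}\label{sec:prelim}

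Let $\cS_1,\dots,\cS_N$ be disjoint open sets whose closures $\bar\cS_i$ cover $\R^n$, and consider
\begin{equation}\label{eq:pws}
\dot x=f_i(x),\qquad x\in\cS_i,\quad i=1,\dots,N.
\end{equation}
The regions are separated by switching manifolds $\Sigma_k=\{x\mid H_k(x)=0\}$. The functions $H_k:\R^n\to\R$ are $C^2$, and their gradients $\nabla H_k$ are row vectors. The vector fields $f_i$ are $C^1$ on $\R^n$.\footnote{As usual, smoothness on a closed set means smoothness on a neighborhood of it, which the regularization in \citet{LBS25} also requires. A cutoff then extends $f_i$ to $\R^n$ without affecting any hypothesis.}

For a symmetric matrix $Q\succ0$, write $\ip{u}{v}=u^TQ^2v$ and $|u|=\|Qu\|_2$. Lengths and diameters refer to this norm. Its matrix measure is
\begin{equation}\label{eq:measure}
\mu_Q(A)=\lambda_{\max}\Big(\tfrac12\big(QAQ^{-1}+Q^{-1}A^TQ\big)\Big)=\max_{|w|=1}\ip{Aw}{w}.
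\end{equation}
Both theorems below require, for a set $\cC\subseteq\R^n$ and a rate $c>0$, that
\begin{equation}\label{eq:modes}
\mu_Q\Big(\frac{\partial f_i}{\partial x}(x)\Big)\le-c\qquad\text{for all }x\in\bar\cS_i\cap\cC,\quad i=1,\dots,N.
\end{equation}
They also require the switching manifolds to be regular in $\cC$:

\begin{assumption}\label{ass:regular}
For every $k$, the gradient $\nabla H_k$ does not vanish on $\Sigma_k\cap\cC$.
\end{assumption}

This is weaker than Assumption~1 of \citet{LBS25}, which asks for a non-zero Lie derivative $\nabla H_kf_i$ along one of the adjacent modes.

\subsection{Filippov Solutions}

A \emph{Filippov solution} of \eqref{eq:pws}, or simply a solution, is a locally absolutely continuous function with $\dot x\in\conv\{f_i(x)\mid x\in\bar\cS_i\}$ for almost all $t$. By the measurable selection lemma of \citet{F62}, this is equivalent to the existence of measurable \emph{weights} $\lambda(t)\in\R^N$ such that, almost everywhere,
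\begin{equation}\label{eq:weights}
\dot x=\sum_i\lambda_if_i(x),\qquad \lambda_i\ge0,\qquad\sum_i\lambda_i=1,\qquad \lambda_i=0\ \text{ if }x\notin\bar\cS_i .
\end{equation}
The set $\cC$ is \emph{forward invariant} if every maximal solution starting in $\cC$ exists and remains in $\cC$ for all $t\ge0$.

The right-hand side of the inclusion is upper semicontinuous with non-empty compact convex values. Hence the classical theorems on compactness and connectedness of solution funnels apply, see \citet[\S7]{F88} and also \citet{D72}. They are used in the following form.

\medskip\noindent
\textbf{Kneser's theorem.} \emph{Let $\cA$ be a compact connected subset of a forward invariant set, and let $\cA_t$ consist of the states at time $t$ of all solutions starting in $\cA$. Then each $\cA_t$ is connected, and $\bigcup_{0\le t\le T}\cA_t$ is compact for every $T>0$.}

\medskip\noindent
If solutions are unique, as \citet{LBS25} take them to be, this is just a consequence of their continuous dependence on the initial state.

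\subsection{Contraction Estimates}

For $x,y\in\cC$, let $d_\cC(x,y)\in[0,\infty]$ be the infimum of the lengths of paths from $x$ to $y$ in $\cC$. The estimate to be proved for solutions $x_a,x_b$ starting in $\cC$ is
\begin{equation}\label{eq:path}
|x_a(t)-x_b(t)|\le e^{-ct}\,d_\cC\big(x_a(0),x_b(0)\big),\qquad t\ge0,
\end{equation}
whereas the one in \citet{LBS25} reads
\begin{equation}\label{eq:euclid}
\|x_a(t)-x_b(t)\|_2\le\alpha e^{-ct}\|x_a(0)-x_b(0)\|_2,\qquad t\ge0.
\end{equation}

\begin{definition}[\citealp{RBS10}]
The set $\cC$ is \emph{$K$-reachable} if any $x,y\in\cC$ are joined by a $C^1$ path $\gamma:[0,1]\to\cC$ with $\|\gamma'\|_2\le K\|x-y\|_2$.
\end{definition}

Convex sets are $1$-reachable. On a $K$-reachable set, $d_\cC(x,y)\le K\|Q\|_2\|x-y\|_2$, so \eqref{eq:path} implies \eqref{eq:euclid} with
\begin{equation}\label{eq:alpha}
\alpha=K\|Q\|_2\|Q^{-1}\|_2 .
\end{equation}
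If $\alpha$ may depend on the two initial states, then \eqref{eq:path} implies \eqref{eq:euclid} whenever their distance $d_\cC$ is finite. This is the case, for example, for all pairs in an open connected set.

\section{Non-Intersecting Switching Manifolds in $\R^n$}\label{sec:parallel}

The two lemmas of this section hold for any arrangement of the manifolds. The first one says that a single jump cannot push two states apart to first order. Throughout, the constants in $O(\cdot)$ depend only on $Q$, the functions involved and a compact set $\cD$.

\begin{lemma}\label{lem:jump}
Let $g:\R^n\to\R^n$ be $C^1$, let $H:\R^n\to\R$ be $C^2$, and let $\cD$ be compact with $\nabla H\ne0$ on $\cD\cap\{H=0\}$. There is a constant $M$ such that $\ip{g(y)}{y-x}\le Mr^2$ whenever $x,y,z\in\cD$ have mutual distances at most $r$ and
\[
H(x)\le H(z)=0\le H(y),\qquad \mu_Q\big(g(z)\nabla H(z)\big)\le0 .
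\]
\end{lemma}

\begin{proof}
By \eqref{eq:measure}, the product of the linear forms $\ip{g(z)}{\cdot}$ and $\nabla H(z)$ is nowhere positive. The second form changes sign across its kernel, so the first one vanishes there. Thus
\begin{equation}\label{eq:normal}
\ip{g(z)}{\cdot}=-a\,\nabla H(z)\qquad\text{for some }a\ge0,
\end{equation}
as in Lemma~1 of \citet{FHB16}. Here $a=O(1)$, because $\nabla H$ is bounded away from zero on the compact set $\cD\cap\{H=0\}$. Taylor expansion at $z$ gives
\[
\ip{g(y)}{y-x}=-a\nabla H(z)(y-x)+O(r^2)=-a\big(H(y)-H(x)\big)+O(r^2),
\]
and $a\big(H(y)-H(x)\big)\ge0$.
\end{proof}

The second lemma shows that such a bound, with any constant $M$, already yields the exact rate $c$.

\begin{lemma}\label{lem:main}
Let $\cC$ be forward invariant and let \eqref{eq:modes} hold. Suppose that for each compact $\cD\subseteq\cC$ there is a constant $M\ge0$ such that
\begin{equation}\label{eq:switch}
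\ip{f_j(y)-f_i(y)}{y-x}\le M(\diam\cB)^2
\end{equation}
for all connected $\cB\subseteq\cD$, all $i,j$, and all $x\in\cB\cap\bar\cS_i$, $y\in\cB\cap\bar\cS_j$. Then solutions starting in $\cC$ are unique and satisfy \eqref{eq:path}.
\end{lemma}

\begin{proof}
Fix $T>0$ and a path $\gamma:[0,\ell]\to\cC$ parametrized by arc length, where $\ell=0$ is allowed. By Kneser's theorem, the solutions starting on $\gamma$ stay in a compact set $\cD\subseteq\cC$ during $[0,T]$. Let $\omega$ be a bounded non-decreasing modulus of continuity of all $\partial f_i/\partial x$ on a ball containing $\cD$.

For $s,s'\in[0,\ell]$, put $h=|s'-s|$ and let $\cA$ be the arc of $\gamma$ between these parameters. The sets $\cA_t\subseteq\cD$ are connected. Their diameter $r(t)$ is continuous, since speeds are bounded on $\cD$, and $r(0)\le h$.

\emph{Step 1: a differential inequality.} Let $x,y$ be solutions starting in $\cA$, with weights $\lambda,\nu$. Then
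\[
\frac12\frac{d}{dt}|y-x|^2=\sum_i\lambda_i\ip{f_i(y)-f_i(x)}{y-x}+\sum_j(\nu_j-\lambda_j)p_j,\qquad p_j:=\ip{f_j(y)}{y-x}.
\]
By \eqref{eq:modes} and Taylor expansion at $x$, the first sum is at most $-c|y-x|^2+\omega(r)r^2$. Since $\sum_j(\nu_j-\lambda_j)=0$, the second sum equals $\sum_j(\nu_j-\lambda_j)(p_j-p)$ with $p=\min\{p_i\mid x\in\bar\cS_i\}$. If $\nu_j<\lambda_j$, then $x\in\bar\cS_j$, and the $j$-th term is not positive. If $\nu_j>\lambda_j$, then $y\in\bar\cS_j$, and \eqref{eq:switch} with $\cB=\cA_t$ gives $p_j-p\le Mr^2$. Hence, for almost all $t\in[0,T]$,
\begin{equation}\label{eq:key}
\frac12\frac{d}{dt}|y-x|^2\le-c|y-x|^2+\big(\omega(r)+M\|\nu-\lambda\|_1\big)\,r^2 .
\end{equation}

\emph{Step 2: Lipschitz dependence.} The coefficient of $r^2$ is at most $M'=\sup\omega+2M$. Integrating \eqref{eq:key} and taking the supremum over $x,y$ gives $r(t)^2\le h^2+2M'\int_0^tr^2$. By Gronwall's inequality,
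\begin{equation}\label{eq:lip}
r(t)\le Lh\quad\text{on }[0,T],\qquad L:=e^{M'T}.
\end{equation}
For $h=0$, this shows that the solution $x_s$ starting at $\gamma(s)$ is unique. For general $h$, it shows that $s\mapsto x_s(T)$ is Lipschitz.

\emph{Step 3: the exact rate.} For each $s$, fix weights $\lambda^s\in L^1([0,T],\R^N)$ of $x_s$. Insert \eqref{eq:lip} into \eqref{eq:key}, multiply by $e^{2ct}$ and integrate. For $s'\ne s$, this yields
\begin{equation}\label{eq:quotient}
\frac{|x_{s'}(T)-x_s(T)|^2}{h^2}\le e^{-2cT}+2L^2\big(T\omega(Lh)+M\|\lambda^{s'}-\lambda^s\|_{L^1}\big).
\end{equation}
The graph $\{(s,\lambda^s)\mid 0\le s\le\ell\}$ lies in the separable metric space $\R\times L^1$. It has at most countably many isolated points, as each of them is singled out by a member of a countable base. For every other $s$, there is a sequence $s'\to s$ with $s'\ne s$ and $\lambda^{s'}\to\lambda^s$ in $L^1$. Along this sequence, the right-hand side of \eqref{eq:quotient} tends to $e^{-2cT}$. The derivative of the Lipschitz map $s\mapsto x_s(T)$ therefore has norm at most $e^{-cT}$ almost everywhere, and
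\[
|x_\ell(T)-x_0(T)|\le e^{-cT}\ell .
\]
Taking the infimum over all paths with given end points proves \eqref{eq:path}.
\end{proof}

Now let $\Sigma_1,\dots,\Sigma_{N-1}$ be non-intersecting, with $\Sigma_k$ separating $\cS_k$ from $\cS_{k+1}$, so that\footnote{\citet{LBS25} write $H_{k,k+1}$ for $H_k$ and list only the inequalities for $k=i-1,i$. The others follow because the regions are disjoint, and they are used in equation~(14) of that paper.}
\begin{equation}\label{eq:layers}
\cS_i=\{x\mid H_k(x)>0\text{ for }k<i,\ \ H_k(x)<0\text{ for }k\ge i\}.
\end{equation}

\begin{theorem}\label{thm:parallel}
Let $\cC\subseteq\R^n$ be a forward invariant set of \eqref{eq:pws} with the regions \eqref{eq:layers}, and let Assumption~\ref{ass:regular} hold. Suppose that $Q\succ0$ and $c>0$ satisfy \eqref{eq:modes} and
\begin{equation}\label{eq:jumps}
\mu_Q\big((f_{k+1}-f_k)\nabla H_k\big)\le0\quad\text{on }\Sigma_k\cap\cC,\qquad k=1,\dots,N-1 .
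\end{equation}
Then the Filippov solutions starting in $\cC$ are unique and satisfy \eqref{eq:path}. If $\cC$ is $K$-reachable, they satisfy \eqref{eq:euclid} with the constant \eqref{eq:alpha}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, it suffices to check \eqref{eq:switch}, which is trivial for $i=j$. For $i<j$, write $f_j-f_i=\sum_{k=i}^{j-1}(f_{k+1}-f_k)$. For each of these $k$, \eqref{eq:layers} gives $H_k(x)\le0\le H_k(y)$, so the connected set $\cB\subseteq\cC$ contains a zero $z$ of $H_k$. By \eqref{eq:jumps}, Lemma~\ref{lem:jump} applies to $g=f_{k+1}-f_k$ and $H=H_k$ with $r=\diam\cB$. Summing over $k$ gives \eqref{eq:switch}. For $i>j$, do the same with $g=f_k-f_{k+1}$ and $H=-H_k$ for $j\le k<i$.
\end{proof}

\begin{remark}
Conditions \eqref{eq:modes} and \eqref{eq:jumps} are those of Theorem~3 in \citet{LBS25}. The proof there passes through an intermediate theorem that needs the jump condition on layers of positive width around the manifolds. Here the condition is evaluated only at points of $\Sigma_k\cap\cC$, and the sliding vector field is never computed.
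\end{remark}

\section{Two Intersecting Switching Manifolds in $\R^n$}\label{sec:intersect}

Let $\cS_1,\cS_2,\cS_3,\cS_4$ be the sets on which $(H_1,H_2)$ has the signs $(+,-)$, $(+,+)$, $(-,+)$, $(-,-)$, respectively. Put
\begin{align*}
g_0&=f_1+f_2+f_3+f_4, & g_1&=f_1+f_2-f_3-f_4,\\
g_2&=f_2+f_3-f_1-f_4, & g_3&=f_2+f_4-f_1-f_3 .
\end{align*}
The mode $f_i$ with signs $\sigma=(\sigma_1,\sigma_2)\in\{\pm1\}^2$ then satisfies
\begin{equation}\label{eq:expand}
4f_i=g_0+\sigma_1g_1+\sigma_2g_2+\sigma_1\sigma_2g_3 .
\end{equation}

\begin{theorem}\label{thm:intersect}
Let $\cC\subseteq\R^n$ be a forward invariant set of \eqref{eq:pws} with these four regions, and let Assumption~\ref{ass:regular} hold. Suppose that $Q\succ0$ and $c>0$ satisfy \eqref{eq:modes} and, for $(k,l)\in\{(1,2),(2,1)\}$ and $\tau=\pm1$,
\begin{align}
\mu_Q(g_k\nabla H_k)&\le0 &&\text{on }\Sigma_k\cap\cC,\label{eq:a}\\
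\mu_Q(\tau g_3\nabla H_k)&\le0 &&\text{on }\Sigma_k\cap\{\tau H_l>0\}\cap\cC,\label{eq:b}\\
g_3&=0 &&\text{on }\Sigma_1\cap\Sigma_2\cap\cC.\label{eq:c}
\end{align}
Then the Filippov solutions starting in $\cC$ are unique and satisfy \eqref{eq:path}. If $\cC$ is $K$-reachable, they satisfy \eqref{eq:euclid} with the constant \eqref{eq:alpha}.
\end{theorem}

\begin{proof}
Again only \eqref{eq:switch} has to be checked. Let $r=\diam\cB$, and let $\sigma,\sigma'$ be the signs of $\cS_i,\cS_j$. By \eqref{eq:expand},
\[
4(f_j-f_i)=(\sigma_1'-\sigma_1)g_1+(\sigma_2'-\sigma_2)g_2+(\sigma_1'\sigma_2'-\sigma_1\sigma_2)g_3 .
\]
For $k=1,2$, the $k$-th term vanishes unless $\sigma_k'=-\sigma_k$. In that case, it equals $2\sigma_k'g_k$, the connected set $\cB$ meets $\Sigma_k$, and Lemma~\ref{lem:jump} applies to $g=\sigma_k'g_k$ and $H=\sigma_k'H_k$ by \eqref{eq:a}.

The last term vanishes unless exactly one sign changes. The hypotheses are preserved if the two manifolds are exchanged, or if $H_k$ is replaced by $-H_k$, which after relabeling the modes reverses the signs of $g_k$ and $g_3$. One may thus assume $\sigma=(-,+)$ and $\sigma'=(+,+)$. The last term is then $2g_3$, and
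\[
H_1(x)\le0\le H_1(y),\qquad H_2(x)\ge0,\qquad H_2(y)\ge0 .
\]
If $\cB$ meets $\Sigma_1\cap\{H_2\ge0\}$, then Lemma~\ref{lem:jump} applies to $g=g_3$ and $H=H_1$ by \eqref{eq:b} and \eqref{eq:c}.

Otherwise, consider $\min(\tau H_1,H_2)$ for $\tau=\pm1$. This function is non-negative at one of $x,y$ and non-positive at the other, so it has a zero $z_\tau\in\cB$. As $\cB$ misses $\Sigma_1\cap\{H_2\ge0\}$, this zero lies in $\Sigma_2\cap\{\tau H_1>0\}$. By \eqref{eq:b} and \eqref{eq:normal},
\[
\ip{\tau g_3(z_\tau)}{\cdot}=-a_\tau\nabla H_2(z_\tau),\qquad 0\le a_\tau=O(1).
\]
Adding the two identities and using $|z_+-z_-|\le r$ gives $(a_++a_-)\nabla H_2(z_+)=O(r)$. Since $\nabla H_2$ is bounded away from zero on $\cD\cap\Sigma_2$, it follows that $a_+=O(r)$. Hence $g_3(y)=g_3(z_+)+O(r)=O(r)$, and $\ip{g_3(y)}{y-x}=O(r^2)$.
\end{proof}

\begin{remark}
For $n=2$, conditions \eqref{eq:modes} and \eqref{eq:a}--\eqref{eq:c} are those of Theorem~5 in \citet{LBS25}, with the last one required only in $\cC$. That theorem assumes in addition that the manifolds meet in a single point, which all solutions reaching it must cross. Theorem~\ref{thm:intersect} allows solutions to rest at the intersection or to slide along it. Their weights need not be unique there, but any choice will do in Lemma~\ref{lem:main}.
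\end{remark}

\section{Examples}\label{sec:examples}

The following planar systems, with state $x=(u,v)$ and $Q=I$, show why \eqref{eq:euclid} needs a hypothesis on $\cC$ beyond forward invariance.

\subsection{Example 1}

Let every mode equal $(u-u^3,\,-2v)$, and let $\cC$ consist of the two equilibria $(\pm1,0)$. The Jacobian on $\cC$ is $-2I$, and all jumps vanish. With $H_1=u-\frac12$, all hypotheses of Theorem~3 in \citet{LBS25} hold. After adding $H_2=v-1$, so do those of their Theorem~5, since the velocity $(\frac38,-2)$ at the intersection points into an open quadrant. The two constant solutions violate \eqref{eq:euclid} for every $\alpha$. Their distance $d_\cC$ is infinite.

\subsection{Example 2}

Even on an open connected set, no common constant $\alpha$ need exist. Let $N=2$, $H_1=v$, and
\[
f_1=(-u,\ -v-u+1),\qquad f_2=(-u,\ -v+u-1),\qquad \cC=\R^2\setminus\{(u,0)\mid u\ge1\}.
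\]
The half-plane $\{u<1\}$ is forward invariant, and $\frac{d}{dt}|v|\ge-|v|$ as long as $u\ge1$ and $v\ne0$. Thus $\cC$ is forward invariant. Both Jacobians have measure $-\frac12$. On $\Sigma_1\cap\cC$, both Lie derivatives are non-zero, and $(f_2-f_1)\nabla H_1=\operatorname{diag}(0,2(u-1))$ has measure zero. All hypotheses of Theorem~3 in \citet{LBS25} therefore hold.

For $\epsilon>0$ and $0\le t\le\ln2$, the solutions starting at $(2,\pm\epsilon)$ are
\[
u(t)=2e^{-t},\qquad v(t)=\pm\big((1+\epsilon+2t)e^{-t}-1\big).
\]
Their distance grows from $2\epsilon$ at $t=0$ to $\epsilon+2\ln2-1>0.38$ at $t=\ln2$, so no single $\alpha$ serves all $\epsilon$. This is consistent with \eqref{eq:path}, because a path in $\cC$ between the initial states must go around the removed half-line and has length greater than $2$.

\section{Conclusion}\label{sec:conclusion}

The contraction conditions of \citet{LBS25} imply the path-length estimate \eqref{eq:path} on any forward invariant set on which they hold, and the estimate \eqref{eq:euclid} if that set is $K$-reachable. In the proof, the jump conditions serve only to give the rough bound \eqref{eq:switch}, while the rate is determined by the Jacobians of the modes. To treat another arrangement of switching manifolds, it is enough to verify \eqref{eq:switch}. The argument uses an inner product, and it does not address the non-Euclidean norms that \citet{FHB16} allow for bimodal systems.

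\end{document}
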